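# Quadratic Overparameterization Can Be Necessary for Training the Input Layer of Neural Nets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network with one hidden layer can be fitted to $n$ samples by training either of its two layers. Suppose the kernels of both layers have smallest eigenvalue at least $\alpha^2$. Known guarantees ask for about $n/\alpha^2$ hidden units if the output layer is trained. For the input layer with a smooth activation they ask for $n\|X\|^2/\alpha^4$ units, where $X$ is the data matrix. We show that the second bound is optimal up to logarithmic factors for sufficiently small $\alpha\le 1/\log n$, at the standard scale of the output weights. Optimality is in the worst case over datasets and over activations with two bounded derivatives, and our activations have a threshold tuned to the dataset. In our examples gradient descent never comes close to fitting the data, although global minima with zero loss exist. We also show that the width $n^2/d$ is optimal up to logarithmic factors for worst-case nearly isotropic data in dimension $10\sqrt n\le d\le n$, using labels concentrated on few samples.**

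## I. Introduction

Consider samples $(x_i,y_i)_{i=1}^n$ in $\mathbb R^d\times\mathbb R$, with the inputs stored as the rows of $X$. We fit them with a network of $k$ hidden units,
$$f(x,W)=v^T\phi(Wx),\qquad \mathcal L(W)=\frac12\sum_{i=1}^n\big(f(x_i,W)-y_i\big)^2 .$$
The initial matrix $W_0\in\mathbb R^{k\times d}$ has i.i.d. $\mathcal N(0,1)$ entries. One option is to freeze $W_0$ and train $v$. This fits all labels whenever $\Phi=\phi(W_0X^T)$ has rank $n$. The other option is to freeze $v$ and run
$$W_{\tau+1}=W_\tau-\eta\nabla\mathcal L(W_\tau).\tag{1}$$
In that case we use the standard scaling of [3], [9]: $k$ is even, half of the entries of $v$ equal $1/\sqrt k$, the others equal $-1/\sqrt k$, and $\|y\|=\sqrt n$.

Oymak [7] compares the two options. For the output layer, a width nearly linear in $n$ suffices. For the input layer, the bound quoted there for smooth activations is $k\gtrsim n^2/d$. It comes from the condition $k\gtrsim n\|X\|^2/\alpha^4$ of [9], where $\alpha^2$ is a lower bound on the kernel spectrum. The input layer has $d$ times as many parameters, so [7] takes the comparison as evidence that the input layer bounds are loose.

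We show that the gap cannot be closed under these hypotheses alone.

- **The bound $n\|X\|^2/\alpha^4$ is sharp in all three parameters**, up to logarithms, for sufficiently small $\alpha\le1/\log n$ (Theorem 1). On one dataset with labels $\pm1$, the input layer needs roughly the square of the width that the output layer needs. For a small constant $\alpha$ and large $n$, failure persists up to width $n^{2-41\alpha}$. The result covers every method that moves in the span of the sample gradients and keeps its loss below a ceiling nearly proportional to $k$.
- **The bound $n^2/d$ is sharp**, up to logarithms, among datasets with $\|X\|^2\le 6n/d$ and $\alpha=(\log n)^{-5}$, for $10\sqrt n\le d\le n$ (Theorem 2). This result concerns gradient descent, and its labels are supported on $O(n/d)$ samples.

The first activation is a smoothly clipped identity, and the second is softplus with one added step. The position of the clip or step depends on the dataset and is $O(\sqrt{\log(n/\alpha)})$. We make no claim about random data or about the ReLU.

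## II. Related works

**Sufficient widths:** For ReLU networks, the width $n^6/\alpha^8$ of [3] was lowered to $n^4/\alpha^8$ in [11]. With a coupled initialization and larger output weights it was lowered to $n^2/\alpha^4$ in [6]. The smooth case is treated in [9], using the framework of [8]. Subquadratic widths are obtained in [10] under other conditions on the data and the initialization. Recent rank bounds for the output layer appear in [1].

**Necessary widths:** For the squared loss, [6] proves an $\Omega(n)$ bound by showing that narrower networks cannot represent the labels. Further bounds in [5], [6] show that the linearization at $W_0$ can fail, which leaves open what training does. The recent work [13] studies the width needed to follow a mean-field trajectory. We know of no earlier superlinear lower bound on the width needed to fit the data when the kernel is well conditioned.

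**Ideas we build on:** Holzmüller and Steinwart [4] show that gradient descent can fail because the neurons never leave a linear piece of the activation. Their limiting kernel is singular. Ours is well conditioned, because a few rare neurons carry one of its eigenvalues. That rare, large preactivations can carry a kernel is also observed in [1], for powers of the ReLU. The proof of Theorem 2 adapts the potential function of [8].

## III. Overparameterized Optimization of the Input Layer

It helps to look first at a linear activation. If $\sum_i x_i=0$, the predictions of a linear network sum to zero, so constant labels cannot be fitted at any width. The kernel detects this through a zero eigenvalue.

Now clip the activation so far out that only a fraction $p$ of the neurons notice. If the inputs are clustered, each such neuron is clipped on a constant fraction of the samples at once, and the zero eigenvalue rises to about $np$. However, these neurons can change a prediction by only about $kp/\sqrt k$. With $np=\alpha^2$, they cannot fit the labels until $k\approx n^2/\alpha^4$. The main task is to show that the other neurons never come to their aid.

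Throughout, $c,C$ are positive absolute constants that may change from line to line, $g\sim\mathcal N(0,I_d)$, and $\odot$ is the entrywise product. We write $G=XX^T$, $w_j$ for the rows of $W$, and $\mathcal J(W)$ for the Jacobian of the prediction vector. Our first assumption fixes the normalization and the class of activations.

**Assumption 1.** *The inputs have unit norm and $\|y\|=\sqrt n$. The activation is $C^2$, with $|\phi(0)|,|\phi'|,|\phi''|\le2$.*

The second asks that both layers be well conditioned at infinite width.

**Assumption 2.** *For some $0<\alpha\le 1/2$, the matrices*
$$K_{\rm out}=\mathbb E[\phi(Xg)\phi(Xg)^T],\qquad K_{\rm in}=\mathbb E[\phi'(Xg)\phi'(Xg)^T]\odot G$$
*both dominate $\alpha^2I$.*

We record some standard facts. The $j$th row of $\mathcal J(W)^T\xi$ is $v_jX^T(\phi'(Xw_j)\odot\xi)$, which has norm at most $2\|X\|\|\xi\|/\sqrt k$. The same formula gives
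$$\|\mathcal J(W)\|\le2\|X\|,\qquad \|\mathcal J(W)-\mathcal J(W')\|\le\frac{2\|X\|}{\sqrt k}\|W-W'\|_F.\tag{2}$$
Each $f(x_i,W_0)$ has mean zero and variance at most $4$. Let $\mu_r$ be the mean of $\phi^{(r)}$ under $\mathcal N(0,1)$. The Hermite expansion gives
$$K_{\rm in},\ \ K_{\rm out}-\mu_0^2\mathbf 1\mathbf 1^T\ \succeq\ \mu_1^2\,G+\tfrac12\mu_2^2\,G\odot G.\tag{3}$$
Both matrices on the left have $(i,j)$ entry zero when $x_i\perp x_j$.

Finally, we use the matrix Chernoff bound [12]. Consider a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, whose mean dominates $\mu I$. The sum dominates $\mu I/2$ with probability at least $1-ne^{-\mu/(8R)}$.

These facts yield the known guarantees, in the form that we will match.

**Proposition 1** (essentially [7], [9])**.** *Under Assumptions 1 and 2, each of the following holds with probability at least $0.9$.*

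*(a) If $k\ge Cn\log^2(n/\alpha)/\alpha^2$, then $\sigma_{\min}(\Phi)\ge\alpha\sqrt k/2$.*

*(b) If $k\ge Cn\|X\|^2/\alpha^4$ and $0<\eta\le1/(4\|X\|^2)$, then the iterations (1) drive the loss to zero at a linear rate.*

*Proof.* For (a), discard the neurons with $\|Xw_j\|_\infty>C\sqrt{\log(n/\alpha)}$. By Cauchy–Schwarz, this changes $K_{\rm out}$ by at most $\alpha^2/2$ in norm. The remaining rows of $\Phi$ have squared norm at most $Cn\log(n/\alpha)$, and matrix Chernoff applies.

For (b), put $\gamma=\alpha/3$ and let $r_0$ be the initial residual. Matrix Chernoff and Markov's inequality give $\sigma_{\min}(\mathcal J(W_0))\ge2\gamma$ and $\|r_0\|\le C\sqrt n$. By (2), the Jacobian moves by at most $\gamma/3$ within distance $5\|r_0\|/\gamma$ of $W_0$, and $\eta\sup\|\mathcal J\|^2\le1$. Under these conditions, Theorem 1 of [7] bounds the residual at time $\tau$ by $(1-\eta\gamma^2/4)^\tau\|r_0\|$. ∎

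**The dataset:** Let $m\ge3$ be a multiple of $3$, let $0<b\le1/40$, and put $a=\sqrt{1-b^2}$. Take unit vectors $e_1,e_2,e_3\in\mathbb R^2$ that sum to zero, with $e_1=(1,0)$. Let $\zeta_1,\dots,\zeta_m\in\mathbb R^{m-1}$ be the unit vertices of a centered regular simplex. Split the indices into three equal clusters, write $\nu(i)$ for the cluster of $i$, and set
$$x_i=(a\,e_{\nu(i)},\ b\,\zeta_i)\in\mathbb R^{m+1},\qquad 1\le i\le m.\tag{4}$$
Call their Gram matrix $G_0$.

Let $0<\alpha\le\alpha_0$, where $\alpha_0$ is a small absolute constant. Define $\Lambda$, $T>0$ and $\Delta$ by
$$\Lambda=\log(m/\alpha^2),\qquad (\tfrac12+3b)T^2=\Lambda-6\log\Lambda,\qquad\Delta=1/T+2bT.\tag{5}$$
By choosing $\alpha_0$ small we make $T$ larger than any given constant, with $\Lambda\le T^2\le2\Lambda$ and $\Delta\le T/10$. A neuron is *typical* if its initial weight obeys $|x_i^Tw|\le T-1/T$ for all $i\le m$, and *rare* otherwise.

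**Lemma 1.** *The points (4) have the following properties.*

*(i) $\sum_ix_i=0$, $\ G_0\succeq b^2(I-\mathbf 1\mathbf 1^T/m)$, and $m/3\le\|G_0\|\le m/2$.*

*(ii) A neuron is rare with probability $p\le17\Lambda^6(\alpha^2/m)^{1-10b}$.*

*(iii) Let $E$ be the event that $T+1/T\le x_i^Tg\le T+2\Delta$ on the first cluster and $|x_i^Tg|\le T$ on the other two. Then $\mathbb P(E)\ge cT^{11}\alpha^2/m$.*

*Proof.* (i) Both components of (4) sum to zero. The planar component contributes to $G_0$ a rank two projection orthogonal to $\mathbf 1$, multiplied by $a^2m/2$. The simplex contributes $\frac{b^2m}{m-1}(I-\mathbf 1\mathbf 1^T/m)$. The bounds follow.

(ii) Fix a cluster and a sign. The maximum of $\pm x_i^Tg$ over the cluster is $1$-Lipschitz in $g$, and its mean is at most $b\sqrt{2\log m}\le2bT$. Gaussian concentration and (5) give
$$p\le6e^{-(T-\Delta)^2/2}\le6e\cdot e^{-(1/2-2b)T^2}=6e\,\Lambda^6e^{-\Lambda+5bT^2}.$$
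Now use $T^2\le2\Lambda$.

(iii) Write $g=(g_1,g_2,g')$ and $t=(T+\Delta)/a$. Consider the independent events
$$t\le g_1\le t+1/T,\qquad|g_2|\le1,\qquad\max_i|\zeta_i^Tg'|\le2T.$$
Together they place the first cluster in $[T+1/T,T+2\Delta]$. On the other clusters they give $|x_i^Tg|\le T/2+2\Delta+1\le T$. The last two events each have probability at least $1/2$. Since $(t+1/T)^2\le(1+6b)T^2+6$, the first has probability at least
$$cT^{-1}e^{-(1/2+3b)T^2}=cT^{-1}\Lambda^6\alpha^2/m .$$
We conclude using $\Lambda\ge T^2/2$. ∎

**The activation and the algorithms:** Let $\phi_*$ be the odd function whose derivative equals $1$ on $[0,1]$, equals $\cos^2(z-1)$ on $[1,1+\pi/2]$, and vanishes afterwards. Set
$$\phi(z)=T\phi_*(z/T).\tag{6}$$
This function is $C^2$ and is the identity on $[-T,T]$. It obeys $|\phi|\le2T$, $0\le\phi'\le1$ and $|\phi''|\le1$.

We call $(W_\tau)$ a *span sequence* if, for every $\tau$,
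$$W_{\tau+1}-W_0\in\operatorname{span}\{\nabla_Wf(x_i,W_s):\ i\le n,\ s\le\tau\}.$$
Gradient descent, stochastic gradient descent, momentum and Gauss–Newton all produce span sequences, whatever their step sizes.

**Theorem 1.** *Let $0<\alpha\le\alpha_0$, let $3\le m\le n$ with $m$ a multiple of $3$, and put $\Lambda=\log(m/\alpha^2)$. There are a dataset in $\mathbb R^{n+1}$ and an activation of the form (6) that obey Assumptions 1 and 2, with $m/3\le\|X\|^2\le m/2$, such that the following holds whenever*
$$Cn\Lambda\ \le\ k\ \le\ \frac{c}{\Lambda^{13}}\Big(\frac{\alpha^2}{m}\Big)^{40\alpha}\,\frac{nm}{\alpha^4}.\tag{7}$$

*(i) Some $W$ achieves $\mathcal L(W)=0$.*

*(ii) With probability at least $1-2^{-\sqrt{k/(32\Lambda)}}$, every span sequence starting from $W_0$ obeys, for all $\tau$,*
$$\max_{s\le\tau}\mathcal L(W_s)<\frac k{64\Lambda}\quad\Longrightarrow\quad\mathcal L(W_\tau)\ge\frac n8.$$

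*(iii) With probability at least $0.9$, gradient descent with any step size $\eta\le1/\|X\|^2$ obeys $\mathcal L(W_\tau)\ge n/8$ for all $\tau$.*

For comparison, the zero predictor has loss $n/2$. If $\alpha\le1/\log n$, the factor $(\alpha^2/m)^{40\alpha}$ is at least a constant. The upper end of (7) then matches Proposition 1(b) up to $O(\Lambda^{13})$.

*Proof.* Take the points (4) with $b=2\alpha$, each with label $Y=\sqrt{n/m}$. Add $n-m$ orthonormal inputs in new coordinates, each with label $0$.

*Step 1: the kernels.* We have $\mu_0=0$ and $\mu_1\ge1/2$. Both kernels are block diagonal, and by (3) the added points have eigenvalues at least $1/4$. On the first $m$ points, $\mathbf 1$ is an eigenvector of both kernels, because the rows of $G_0$ are permutations of each other. On $\mathbf 1^\perp$, (3) and Lemma 1(i) give the lower bound $b^2/4=\alpha^2$.

It remains to bound the eigenvalue of $\mathbf 1$. For $z\ge T+1/T$, the inequality $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives
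$$1-\phi'(z)\ge T^{-4}/3,\qquad z-\phi(z)\ge T^{-5}/8.$$
We use $\sum_{i\le m}x_i=0$ and restrict the expectations to $E$. The eigenvalues for $K_{\rm out}$ and $K_{\rm in}$ are, respectively,
$$\frac1m\mathbb E\Big(\sum_{i\le m}\big(x_i^Tg-\phi(x_i^Tg)\big)\Big)^2\ge\frac{cm\,\mathbb P(E)}{T^{10}},\qquad\frac1m\mathbb E\Big\|\sum_{i\le m}\big(1-\phi'(x_i^Tg)\big)x_i\Big\|^2\ge\frac{cm\,\mathbb P(E)}{T^{8}}.$$
For the second bound we kept only the first coordinate. By Lemma 1(iii), both are at least $cT\alpha^2\ge\alpha^2$.

*Step 2: a global minimum.* Pair each neuron of positive output weight with one of negative output weight, and give them input weights $w$ and $-w$. The pair computes $\chi(w^Tx)/\sqrt k$, where $\chi(z)=\phi(z)-\phi(-z)$. For each $\nu$, give $\lfloor k/6\rfloor$ pairs the weight $w=-te_\nu$. Give any remaining pairs the weight $0$. The prediction is then $0$ on the added points and
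$$\lfloor k/6\rfloor k^{-1/2}\big(2\chi(at/2)-\chi(at)\big)\tag{8}$$
on each of the first $m$ points. This quantity vanishes at $t=0$ and exceeds $Y$ for large $t$. Continuity proves (i).

*Step 3: few neurons are rare.* Let $N$ be the number of rare neurons and put $N_0=Y\sqrt k/(4T)$. By Lemma 1(ii), the upper bound in (7) ensures $N_0\ge6kp$. The binomial Chernoff bound then gives $N\le N_0$, except with probability $2^{-N_0}\le2^{-\sqrt{k/(32\Lambda)}}$. We work on this event. The lower bound in (7) also gives $N\le k/(10T^2)$.

*Step 4: typical neurons stay linear.* Take a span sequence whose loss is below $k/(64\Lambda)$ up to time $\tau$. We claim that $|x_i^Tw_j|\le T$ for all typical $j$ and all $i\le m$, at every time $s\le\tau$. This holds at time $0$. Suppose it holds before time $s$.

At the earlier times, the gradient of $f(x_l,\cdot)$ with respect to a typical $w_j$ equals $v_jx_l$ if $l\le m$. If $l>m$, it is orthogonal to the first $m$ points. Hence for each $i\le m$ there is a number $\theta_i$, the same for all typical $j$, such that
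$$x_i^Tw_{j,s}=x_i^Tw_{j,0}+v_j\theta_i.$$
If $|\theta_i|\le\sqrt k/T$, the claim holds for $x_i$ at time $s$. Suppose instead that $|\theta_i|>\sqrt k/T$. The function $\phi$ is nondecreasing, and it is the identity within $1/T$ of $x_i^Tw_{j,0}$. So every typical neuron moves the prediction at $x_i$ in the direction of $\theta_i$, by at least $1/(T\sqrt k)$. A rare neuron moves it by at most $4T/\sqrt k$. Therefore
$$|f(x_i,W_s)-f(x_i,W_0)|\ge\frac{k-N-4T^2N}{T\sqrt k}\ge\frac{\sqrt k}{2T}.$$
The loss ceiling makes the left side smaller than $2\sqrt{k/(32\Lambda)}\le\sqrt k/(2T)$. This contradiction proves the claim.

Since $\sum_{i\le m}x_i=0$, typical neurons contribute nothing to the average prediction on the first $m$ points. That average is thus at most $2TN/\sqrt k\le Y/2$. Hence $\mathcal L(W_\tau)\ge\frac m2(Y/2)^2=n/8$, proving (ii).

*Step 5: gradient descent respects the ceiling.* By Markov's inequality, $\mathcal L(W_0)\le50n<k/(64\Lambda)$ with probability at least $0.95$. For the activation (6) we have $\|\mathcal J\|\le\|X\|$. At a point with residual $r$,
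$$\|\nabla^2\mathcal L\|\le\|X\|^2\big(1+\|r\|/\sqrt k\big).$$
Suppose a step with $\eta\le1/\|X\|^2$ starts from $\|r\|\le\sqrt k/2$. The residual norm at most doubles along the step, so the Hessian norm stays at most $2\|X\|^2$. The step therefore does not increase the loss. By induction the loss never exceeds $\mathcal L(W_0)$, and (ii) implies (iii). ∎

**Implications for the two layers:** Take $m=n$ and $\alpha\le\min(\alpha_0,1/\log n)$. All labels equal $1$. Since $\phi$ is odd, negating some pairs $(x_i,y_i)$ gives an equivalent problem with any prescribed label signs.

The output layer fits these labels at width $n/\alpha^2$, up to logarithms, by Proposition 1(a). It also needs this width up to logarithms, since $\Phi\mathbf 1=0$ unless some neuron is rare. The input layer still fails at width $(n/\alpha^2)^2$, up to logarithms.

The failure is not visible in the conditioning at initialization. Once $k\ge C\|X\|^2\log n/\alpha^2$, matrix Chernoff gives $\sigma_{\min}(\mathcal J(W_0))\ge\alpha/\sqrt2$ with high probability. Of the three hypotheses in Theorem 1 of [7], only the stability of the Jacobian is lost.

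## IV. Nearly Isotropic Data and Remaining Challenges

Unit norm inputs always satisfy $\|X\|^2\ge n/d$, and the width $n^2/d$ corresponds to near equality. Theorem 1 does not cover this situation when $d\ll n$. In that regime the activation has to be nonlinear on typical neurons as well. We use
$$\phi(z)=\log(1+e^z)+\psi(z),\qquad\psi(z)=\int_{-\infty}^z\sin^2(t-T)\,\mathbf 1_{[T,T+\pi]}(t)\,dt.\tag{9}$$
This activation is strictly increasing and obeys Assumption 1. The step satisfies $0\le\psi\le\pi/2$.

**Theorem 2.** *Let $n$ be sufficiently large and $10\sqrt n\le d\le n$. There are a dataset in $\mathbb R^d$ and an activation of the form (9) that obey Assumptions 1 and 2, with $\alpha=(\log n)^{-5}$ and $\|X\|^2\le6n/d$, such that the following holds whenever*
$$n\log^6n\ \le\ k\ \le\ \frac{n^2}d\log^7n.$$
*Some $W$ achieves $\mathcal L(W)=0$. Yet with probability at least $0.9$, gradient descent with any step size $\eta\le1/(4\|X\|^2)$ obeys $\mathcal L(W_\tau)\ge n/8$ for all $\tau$.*

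On the same dataset, Proposition 1 shows that $Cn\log^{12}n$ units suffice for the output layer and $C(n^2/d)\log^{20}n$ units suffice for the input layer.

*Proof.* Put $L=\log n$, $m=3\lceil n/d\rceil$ and $b=1/(2L)$, and define $T$ by (5). Then $m\le\sqrt n$, $\Lambda\le L$ and $\Delta\le3/T$. Also $T\to\infty$ as $n\to\infty$. Lemma 1(ii) gives
$$mp\le CL^{-4}.\tag{10}$$

*Step 1: the data.* The first block consists of the points (4) and their negatives $x_{m+i}=-x_i$. Its data matrix has squared norm in $[2m/3,m]$. Let $u=(\mathbf 1_m,-\mathbf 1_m)$, and give this block the labels $Yu$, where $Y=\sqrt{n/(2m)}$. Since $\log(1+e^z)-\log(1+e^{-z})=z$ and $\sum_{i\le m}x_i=0$,
$$\sum_{i\le2m}u_i\phi(x_i^Tw)=\sum_{i\le2m}u_i\psi(x_i^Tw)\quad\text{for all }w.\tag{11}$$

The second block uses the other $d'=d-m-1\ge d/2$ coordinates, with basis vectors $\delta_l$ indexed cyclically. Choose any $n-2m$ of the distinct points
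$$(\delta_l+\delta_{l+t})/\sqrt2,\qquad 1\le l\le d',\quad1\le t\le\lceil n/d'\rceil,$$
and give them label $0$. Each coordinate is used at most $2\lceil n/d'\rceil\le6n/d$ times, so $\|X\|^2\le6n/d$.

The paired weights from Step 2 of the previous proof again achieve zero loss. Their predictions are odd in $x$, and (8) now tends to $\lfloor k/6\rfloor k^{-1/2}\pi/2>Y$.

*Step 2: the kernels.* We have $\mu_1\ge1/2$. The second derivative of softplus is at least $e^{-z^2/4}/4$. The Gaussian mean of $\psi''$ equals that of $z\psi'(z)\ge0$. Hence $\mu_2\ge1/5$, and the two matrices on the left of (3) dominate $(G+G\odot G)/50$. They are block diagonal, so we treat the blocks separately.

On the second block $G\odot G\succeq I/2$, because each $x_ix_i^T$ has two entries equal to $1/2$ where all the others vanish.

On the first block, let $P$ be the projection onto $u^\perp$. The Schur product theorem and Lemma 1(i) give
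$$G_0\odot G_0\succeq b^2(I-G_0/m)\succeq b^2I/2.$$
Splitting vectors into parts of the forms $(\xi,\xi)$ and $(\xi,-\xi)$, we obtain $G+G\odot G\succeq b^2P$. Both matrices in (3) are therefore at least $b^2/50\ge\alpha^2$ on $u^\perp$.

Both have the form $\begin{pmatrix}A&B\\B&A\end{pmatrix}$, where $A$ and $B$ have constant row sums, so $u$ is an eigenvector. On the event $E$, we have $\psi\ge T^{-3}/8$ and $\psi'\ge T^{-2}/3$ on the first cluster, while both vanish on the rest of the block. By (11) and its gradient, the two eigenvalues of $u$ are at least $cmT^{-6}\mathbb P(E)\ge\alpha^2$. This verifies Assumption 2.

*Step 3: splitting the update.* The two blocks use disjoint columns of $W$ and evolve separately. From now on $W$, $\mathcal J$ and the prediction vector $F$ refer to the first block. Note that $\eta\le3/(8m)$ and $\eta\sup\|\mathcal J\|^2\le1$. Write the residual as
$$F-Yu=q-\rho u,\qquad q=PF,\qquad\rho=Y-\frac{u^TF}{2m}.$$
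Since $\mathcal L\ge m\rho^2$, it suffices to prove that $\rho_\tau\ge Y/2$ for all $\tau$. By the gradient of (11),
$$W_{\tau+1}=W_\tau-\eta\mathcal J(W_\tau)^Tq_\tau+D_\tau,$$
where the $j$th row of $D_\tau$ is
$$\operatorname{sign}(v_j)\sum_{i\le m}\kappa_{ij\tau}\,x_i,\qquad\kappa_{ij\tau}=\frac{\eta\rho_\tau}{\sqrt k}\,\psi'(|x_i^Tw_{j,\tau}|).$$
We call the term involving $q_\tau$ the *drift*, and we call $D_\tau$ the *kick*. Their accumulated sizes are measured by
$$S_\tau=\eta\sum_{s<\tau}\|\mathcal J(W_s)^Tq_s\|_F,\qquad I_j(\tau)=\sum_{s<\tau}\sum_{i\le m}\kappa_{ijs}.$$

*Step 4: the initialization.* Put $\sigma=b/20$. Each of the following has probability at least $0.99$, and we assume all four.

- The number of rare neurons obeys $N\le100kp$, by Markov's inequality.
- $\|q_0\|^2\le800m$, by Markov's inequality.
- $\|\mathcal J(W_0)^T\xi\|_F\ge2\sigma\|\xi\|$ for all $\xi\perp u$, by Step 2 and matrix Chernoff.
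- $|(0,\zeta_i)^Tw_{j,0}|\le C\sqrt L$ for all $i$ and $j$, by a union bound.

Set $Q=\|q_0\|+64N\sqrt{m/k}$. By (10) and $k\ge m^2L^6$,
$$mN/k\le CL^{-4},\qquad Q\sqrt{m/k}\le CL^{-3}.\tag{12}$$
Let $\mathcal B$ be the Frobenius ball of radius $4Q/\sigma+32\sqrt N$ around $W_0$. By (2) and (12), the Jacobian on $\mathcal B$ is within $CL^{-2}\le\sigma/8$ of $\mathcal J(W_0)$. Thus, for $W,W'\in\mathcal B$ and $\xi\perp u$,
$$\|\mathcal J(W)^T\xi\|_F\ge\sigma\|\xi\|,\qquad\|\mathcal J(W)-\mathcal J(W')\|\le\sigma/4.\tag{13}$$

We now prove three statements by induction on $\tau$. All are trivial at $\tau=0$.

- (A) $|\rho_s-Y|\le Y/2$ for all $s<\tau$.
- (B) $I_j(\tau)\le32$ for all $j$, and $I_j(\tau)=0$ for typical $j$.
- (C) $\|q_\tau\|+\frac\sigma4S_\tau\le\|q_0\|+2\sqrt{m/k}\sum_jI_j(\tau)$.

Assume them at time $\tau$. The right side of (C) is at most $Q$. Since $S_{\tau+1}-S_\tau\le\|q_\tau\|$, we get $S_{\tau+1}\le4Q/\sigma$. The coefficients $\kappa$ so far are nonnegative by (A), so (B) shows that $W_0,\dots,W_\tau\in\mathcal B$.

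*Step 5: proof of (A).* By (12) and (13), the total drift of any single neuron up to time $\tau+1$ is at most
$$2\sqrt{m/k}\;\eta\sum_{s\le\tau}\|q_s\|\le2\sqrt{m/k}\;\frac{S_{\tau+1}}\sigma\le\frac CL\le\frac1T.\tag{14}$$
A typical neuron has received no kick, so at time $\tau$ its preactivations lie in $[-T,T]$. It therefore receives no kick at this step either, and by (11) it contributes nothing to $u^TF$. Using (12) and $k\le nmL^7$,
$$|\rho_\tau-Y|\le\frac{\pi N}{2\sqrt k}\le\frac{C\sqrt k}{mL^4}\le\frac Y2.$$

*Step 6: proof of (B).* Fix a rare neuron $j$ and write $I=I_j(\tau+1)$. One step adds at most $\eta m\rho/\sqrt k\le1$ to $I_j$, so $I\le33$. By (14), the neuron stays within distance $34$ of its initial position.

Let $h_\nu=(ae_\nu,0)^Tw_j$, so that $h_1+h_2+h_3=0$. By Step 4,
$$|x_i^Tw_j-h_{\nu(i)}|\le b(C\sqrt L+34)\le1/2.$$
Say that cluster $\nu$ *fires* at time $s\le\tau$ if $\kappa_{ijs}>0$ for some $i$ in it. At such a time $T-1\le|h_\nu|\le T+4$. Hence the initial value of $|h_\nu|$ is within $38$ of $T$, and $h_\nu$ never changes sign. For large $T$, three numbers within $38$ of $\pm T$ cannot sum to zero. So at most two clusters ever fire.

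Let $I^\nu$ be the part of $I$ due to a cluster $\nu$ that fires. Between its first and last firing times, $h_\nu$ changes by at most $5$. During this period its own kicks move $\operatorname{sign}(v_j)h_\nu$ up by at least $a^2(I^\nu-1)$. The other kicks move it down by at most $a^2(I-I^\nu)/2$, since $e_\nu^Te_{\nu'}=-1/2$. The drift moves it by at most $1$. Consequently
$$I^\nu-\tfrac12(I-I^\nu)\le1+6/a^2\le8.$$
If one cluster fires, this gives $I\le8$. If two fire, adding their inequalities gives $I\le32$. This proves (B), and it also shows that $W_{\tau+1}\in\mathcal B$.

*Step 7: proof of (C).* Write $q=q_\tau$, $J=\mathcal J(W_\tau)$ and $t=\|J^Tq\|_F$. Let $\bar J$ be the average of the Jacobian over the segment from $W_\tau$ to $W_{\tau+1}$. Then
$$q_{\tau+1}=(q-\eta P\bar JJ^Tq)+P\bar JD_\tau.$$
By (13), $t\ge\sigma\|q\|$ and $\langle\bar J^Tq,J^Tq\rangle\ge3t^2/4$. Since $\eta\|\bar J\|^2\le1$, the term in parentheses has squared norm at most $\|q\|^2-\eta t^2/2$. Its norm is therefore at most $\|q\|-\sigma\eta t/4$. Summing over neurons,
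$$\|\bar JD_\tau\|\le2\sqrt{m/k}\sum_j\big(I_j(\tau+1)-I_j(\tau)\big).$$
As $\eta t=S_{\tau+1}-S_\tau$, statement (C) follows at time $\tau+1$.

The induction is complete, and (A) gives $\mathcal L(W_\tau)\ge mY^2/4=n/8$ for all $\tau$. ∎

**Discussion:** A guarantee for the input layer that improves on Proposition 1(b) by a polynomial factor must use information beyond Assumptions 1 and 2, or change the training procedure. Our examples leave room for three such routes.

The first is to restrict the data. Our inputs are clustered, and the theorems do not cover random inputs. They also do not cover the stronger hypothesis, used for the main statement in [9], that the single term $\mu_2^2\,G\odot G$ is well conditioned.

The second is to restrict the activation. In Theorem 1 its dependence on the dataset is only a dilation. Replacing $W$ by $W/T$ gives the fixed activation $\phi_*$, with initial variance $1/T^2\asymp1/\Lambda$ and output weights $\pm T/\sqrt k$. We do not know whether one fixed activation, such as tanh or the ReLU, can need nearly quadratic width on well-conditioned data at unit variance.

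The third is to change the training. Adam does not produce span sequences, and we have not analyzed joint training of both layers. The scale of $v$ also matters: if the network is initialized with zero output and $v$ is made large enough, training follows the linearized model [2]. Whether joint training at the standard scale always succeeds at nearly the width $n/\alpha^2$ of the output layer, for the smooth activations considered here, is a question our results do not settle.
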